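# FALSE CANDIDATES ARE FREE: LEARNING ERROR-CONTROLLED RELEASE FROM UNBOUNDED CANDIDATE SETS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

An open-vocabulary detector can propose any number of boxes, and most of them are wrong. Error-controlled release methods pay for these proposals, either through stricter thresholds or through the labeled images needed to choose a rule. We show that this cost is avoidable. Fix a class of release rules with VC dimension $d$ and any bounded image-level error that vanishes on empty outputs and cannot increase when a false detection is removed. Examples include query-average, worst-query, and within-image false discovery proportions. We construct a procedure that controls the expected error at level $\alpha$ in finite samples and comes within $\varepsilon$ of the best recall in the class using

$$O\!\left(\frac{d\,\log(2s/(\alpha\varepsilon))}{\alpha\varepsilon^2}\right)$$

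labeled images. Here $s\ge1$ bounds the expected number of *correct* candidates per image. The number of false candidates, the number of queries, and dependence within an image are unrestricted. A lower bound of order $d\log s/(\alpha\varepsilon^2)$ holds for all procedures. For some classes, every procedure that selects a member of the class must also pay for false candidates. The main tool is a recoupling argument that changes how a comparison rule depends on the training data while preserving its expected loss.

## 1 INTRODUCTION

Open-vocabulary detection makes proposals cheap. A user can enlarge the vocabulary, add prompt templates, or lower a score floor, and each change gives the detector more chances to find an object. Each change also adds false boxes that the release decision must withhold. Block calibration (Anonymous, 2027) controls the resulting errors, but its evidence threshold is proportional to the number of candidates for a query. In that study, expanding a bank from 80 to 1,280 prompts lowers recall from 43.62% to 2.04%. This raises a question about all methods: must a larger supply of false candidates make reliable release harder to learn?

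The standard tools suggest that it must. Learn then Test and non-monotone conformal risk control select a rule from a given collection (Angelopoulos et al., 2025; Aldirawi et al., 2026). For a class of VC dimension $d$ acting on $K$ dependent candidates, the image-level complexity can be of order $d\log K$ (Sabato & Tishby, 2012). A single false box can move a query's false discovery proportion from zero to one, so averaging over candidates does not remove this dependence. With no bound on $K$, the errors of the rules cannot be estimated uniformly.

We propose *recoupled release*, which matches the best rule without identifying it. Its central component is a predictor that is told only which correct fitting candidates a comparison rule keeps. It receives no information about that rule's false releases. We prove that it nevertheless matches the rule's loss, up to a term depending on $d$ and the number of correct candidates. The only structure required of the loss is that removing a false detection never hurts. Enumerating the choices on correct candidates gives a short list of predictors, which we combine and calibrate.

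Theorem 2 gives the resulting recall guarantee. Theorem 3 shows that correct candidates carry an unavoidable logarithmic cost, and that selection within the class also pays for false ones. These bounds determine the worst-case number of labeled images up to a factor logarithmic in $1/(\alpha\varepsilon)$. The results concern sample size; the construction is not computationally efficient.

## 2 Problem Setup

An image block $Z$ consists of an observed input and an annotation. The input determines a finite set $C$ containing the candidates for all of the image's queries. A candidate may be a box or a fixed cluster of boxes. Its description may include the image, query, template, score, and rank. The annotation identifies the correct candidates $T\subseteq C$; the others are *false*. A release is a set $R\subseteq C$.

A loss $\ell(R,Z)\in[0,1]$ is *false-monotone* if

$$R\cap T\subseteq R'\subseteq R\quad\Longrightarrow\quad \ell(R',Z)\le \ell(R,Z). \tag{1}$$

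Its dependence on correct candidates is arbitrary. In particular, it need not be monotone in a score threshold.

The *error* $L(R,Z)$ is any false-monotone loss with $L(\emptyset,Z)=0$. Write $\mathrm{FDP}_q$ for the false fraction among releases for query $q$, with $0/0=0$. Admissible errors include:

- the average of $\mathrm{FDP}_q$ over queries, whose expectation is the mean-family false discovery rate (FDR);
- the maximum of $\mathrm{FDP}_q$, and the false fraction of the image's combined output;
- versions of these in which duplicate boxes count as errors;
- the indicator that one of them exceeds a tolerance, or that at least $k\ge1$ releases are false.

The *recall* $U(R,Z)\in[0,1]$ is any function that depends on $R$ only through $R\cap T$. The main example is the fraction of the image's objects covered by a released box.

Let $\mathcal H$ be a class of subsets of the candidate space, with VC dimension at most $d$, where $d\ge1$. Rule $h\in\mathcal H$ releases $h\cap C$. We take $\mathcal H$ countable to avoid measurability questions. For a randomized rule $f$, $L(f,Z)$ averages over its randomization, and $L(f)$ also averages over a new image. Other losses and $U$ follow the same convention. For $\alpha\in(0,1)$, the benchmark is

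$$\mathrm{OPT}_\alpha=\sup\{U(\nu): \nu \text{ is a finite mixture of rules in } \mathcal H\cup\{\emptyset\},\ L(\nu)\le\alpha\}. \tag{2}$$

A *trace* of $\mathcal H$ on a set $A$ is a set $h\cap A$. By Sauer's lemma (Sauer, 1972), $k$ candidates support at most $\sum_{i\le d}\binom{k}{i}\le 2^{\Gamma(k)}$ traces, where

$$\Gamma(k)=d\log_2(3+3k/d).$$

This function is increasing, concave, and at least $3/2$.

## 3 Method

### 3.1 Matching a rule from its correct releases

**Example 1 (Choosing a rule can be harder than matching it).** *Suppose $M$ templates all find the same correct box, and each sometimes adds a false box of its own. Finding the most precise template requires a sample size that grows with $\log M$. Releasing their intersection requires no data and does at least as well. Intersection is not a general solution, however. Suppose instead that each rule omits one of $M$ locations, and the correct box has a uniformly random location. Intersecting the rules that keep $n$ observed correct boxes gives recall at most $n/M$.*

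A general predictor must remove enough false candidates without losing correct ones. Define a *record* for an input as a triple $O=(T,P,\ell)$. Here $P\subseteq T$ lists the correct candidates to keep, and $\ell$ is the table of a false-monotone loss on subsets of $C$.

**Theorem 1 (Leave-one-out bound without false candidates).** *There is a randomized predictor that takes an unordered collection of inputs with records, together with one new input, and returns a release for the new input with the following guarantee. Take any $t$ inputs and records. Let $R_j$ be its prediction for input $j$ from the other $t-1$. Every $h\in\mathcal H$ with $h\cap T_j=P_j$ for all $j$ satisfies*

$$\sum_{j=1}^t\mathbb E\,\ell_j(R_j)\le\sum_{j=1}^t\ell_j(h\cap C_j)+2\,\Gamma\Big(\sum_{j=1}^t|P_j|\Big)+1. \tag{3}$$

Proof sketch. By the minimax theorem, we may assume that the records and $h$ have a known joint law. A release lying between $P_j$ and $h$ is at least as good as $h$. If such a release is hard to predict, max-flow duality supplies a new coupling of $P_j$ and $h$ under which $h$ often misses part of $P_j$. We install this coupling on a random half of the images. The rule's misses then reveal which images were chosen, and Sauer's lemma limits how much they can reveal. Most predictions must therefore be easy. The couplings preserve the two laws that determine the predictor's loss and the rule's loss. Appendices A.1–A.2 give the proof.

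The release is usually contained in a *recoupled copy* of $h$, although it need not be contained in $h$ itself. This freedom is what allows arbitrary VC classes and arbitrary losses satisfying (1).

**Corollary 1 (Learning any false-monotone loss).** *Let $\ell$ be false-monotone and suppose $\mathbb E|T|\le s$. From $2m$ independent, identically distributed (i.i.d.) labeled images, one can learn a rule $\hat f$ with*

$$\mathbb E\,\ell(\hat f)\le\inf_{h\in\mathcal H}\ell(h)+\frac{2\Gamma(2ms)+1}{m}+\sqrt{\frac{\Gamma(2ms)}{2m}}.$$

### 3.2 Recoupled release and control

Split $n=4m$ labeled images into $2m$ fitting, $m$ selection, and $m$ calibration images. Given $s\ge1$, set

$$\rho=\sqrt{\frac{6\,\Gamma(2ms)}{\alpha m}}. \tag{4}$$

If $\rho>1/2$, release nothing. Otherwise, use three steps.

**Fitting.** Enumerate the traces $\tau$ of $\mathcal H$ on the correct fitting candidates. For each trace, give fitting image $i$ the record

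$$P_i=\tau\cap T_i,\qquad \ell_i(R)=\tfrac12\big(\rho L(R,Z_i)+\mathbf 1\{R\cap T_i\ne P_i\}\big). \tag{5}$$

This loss is false-monotone. Rule $f_\tau$ draws $t$ uniformly from $\{m+1,\dots,2m\}$ and applies the predictor of Theorem 1 with the first $t-1$ fitting images. Let $\mathcal F$ contain these rules and the empty rule.

**Selection.** Write $\hat U$ and $\hat L$ for averages over the selection images. Choose a mixture $\hat\mu$ on $\mathcal F$ that maximizes

$$\hat V(\mu)=\hat U(\mu)-\alpha^{-1}\big((1+\rho)\hat L(\mu)-\alpha\big)_+. \tag{6}$$

**Calibration.** Let $L_1,\dots,L_m$ be the errors of $\hat\mu$ on the calibration images. On the test image $Z_0$, apply $\hat\mu$ with probability

$$\kappa=\min\Big\{1,\ \frac{\alpha(m+1)}{1+\sum_{i=1}^mL_i}\Big\}, \tag{7}$$

and otherwise release nothing. Call the output $R_0$.

**Proposition 1 (Finite-sample error control).** *Condition on the fitting and selection images. If the calibration and test blocks are exchangeable under this conditioning, then $\mathbb E\,L(R_0,Z_0)\le\alpha$, for any supplied value of $s$.*

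**Theorem 2 (Recall without a cost for false candidates).** *Suppose the labeled and test images are i.i.d. and $\mathbb E|T|\le s$. Recoupled release has expected error at most $\alpha$ and satisfies*

$$\mathbb E\,U(R_0,Z_0)\ \ge\ \mathrm{OPT}_\alpha-45\sqrt{\frac{d\log_2(3+3ns/d)}{\alpha n}}. \tag{8}$$

Proof sketch. Theorem 1 supplies a counterpart in $\mathcal F$ for each comparison rule. The small weight on error in (5) forces this counterpart to keep the same correct candidates on most images. Averaging over $t$ controls fluctuations in its error. Selection then pays only for $\log|\mathcal F|$, and calibration rarely withholds the output of a rule whose error is at most about $\alpha$. Appendices A.3–A.4 give the details.

No rule in $\mathcal H$ needs to be accurate, and the number of false candidates may have infinite mean.

## 4 What additional candidates cost

Call a procedure a *selector* if it uses the labeled images to choose a possibly random member of $\mathcal H\cup\{\emptyset\}$ and applies that member to the test image. Empirical risk minimization, conformal risk control, and Learn then Test are selectors when run over $\mathcal H$.

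The lower bounds use one query and one object per image. The error is FDP, and recall indicates whether the object is covered.

**Theorem 3 (Unavoidable costs).** *Let $\alpha\le1/8$ and $d\ge1$. There is a class of VC dimension $d$ with the following property. For $n\ge1$ and an integer $M\ge2$, put*

$$\gamma=\min\Big\{1,\sqrt{\frac{d\ln M}{40\alpha n}}\Big\}.$$

*Consider any procedure that uses $n$ labeled images and has FDR at most $\alpha$ under every i.i.d. law.*

*(a) Its expected recall is at most $\mathrm{OPT}_\alpha-\gamma/8$ under some law with at most $2M$ correct candidates per image.*

*(b) If it is a selector, the same holds under some law with exactly one correct candidate and at most $M$ false candidates per image.*

For $s\ge4$ and $\varepsilon<1/8$, part (a) requires order $d\log s/(\alpha\varepsilon^2)$ images. Theorem 2 is therefore optimal up to constants whenever $s$ is at least a fixed positive power of $1/(\alpha\varepsilon)$.

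Part (b) separates recoupled release from selection. At any sample size, enough false candidates force every valid selector to lose $1/8$ of recall. Bound (8), with $s=1$, tends to zero uniformly over the same laws.

**Corollary 2 (Characterization).** *Fix $\alpha\le1/8$ and $s\ge4$. There are FDR-controlling procedures whose recall shortfall tends to zero uniformly over laws with $\mathbb E|T|\le s$ if and only if $\mathcal H$ has finite VC dimension.*

## 5 Discussion and Conclusion

Correct and false proposals have different statistical costs. At fixed VC dimension, absent queries and false boxes leave the guarantee unchanged. Correct proposals matter because there may be many ways to cover an object, and the data must show which are reliable. If a larger prompt bank multiplies $s$ by sixteen, the logarithm in (8) increases by at most four. If the class contains rules that ignore the added candidates, the benchmark cannot decrease.

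The guarantee has limits. It concerns expected image-level error and does not control precision pooled over a dataset. It requires complete annotations, and the recall bound requires i.i.d. images. The upper bound contains $\log(2s/(\alpha\varepsilon))$ where the lower bound contains $\log s$; we have not closed this gap. Finally, the predictor solves a finite but very large game. We report no experiments, and an efficient version for common detector scores remains open.

# SUPPLEMENTARY MATERIAL

Appendix A proves the results in the order stated. Appendix B discusses related work and the origins of the tools.

## A PROOFS OF MAIN RESULTS

### A.1 Recoupling

The first lemma is the finite form of the coupling duality of Strassen (1965).

**Lemma 1 (Coupling duality).** *Let $P$ and $g$ have given laws on finite sets, and call some pairs of values conflicts. Let $c$ be the largest conflict probability over all couplings. There are sets of values $\mathcal A$ and $\mathcal B$, with no conflict between them, such that $\Pr(P\notin\mathcal A)+\Pr(g\notin\mathcal B)\le c$.*

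*Proof.* Join a source to each value of $P$, and each value of $g$ to a sink, using the probabilities as capacities. Direct an edge of infinite capacity from each value of $P$ to each value of $g$ in conflict with it. Take a minimum cut, and let $\mathcal A$ and $\mathcal B$ contain the values whose source or sink edges are uncut. No conflict joins them. The cut has capacity $\Pr(P\notin\mathcal A)+\Pr(g\notin\mathcal B)$. A maximum flow has the same value and is a partial coupling supported on conflicts. Coupling the remaining mass arbitrarily shows that this value is at most $c$. □

Fix $t$ inputs. Identify a rule $h$ with its tuple of releases $h_j=h\cap C_j$; there are finitely many such tuples. An *instance* is $(O_1,\dots,O_t,h)$ with $P_j=h_j\cap T_j$ for every $j$.

**Lemma 2 (Recoupling).** *For every finitely supported law on instances, there are maps $R_j$ of the records $(O_i)_{i\ne j}$ such that*

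$$\sum_j\mathbb E\big[\ell_j(R_j)-\ell_j(h_j)\big]\le2\,\mathbb E\,\Gamma\Big(\sum_j|P_j|\Big).$$

*Proof.* **Construction.** Fix $\xi\in\{0,1\}^t$. We define laws $\pi_0,\dots,\pi_t$, where $\pi_j$ is a law for $(P_{\le j},O_{>j},g)$ and $g$ is a rule in $\mathcal H$. Let $\pi_0$ be the given law, with $g=h$.

At step $j$, put $I_j=(P_{<j},O_{>j})$. Say that $P_j$ and $g$ conflict when $P_j\not\subseteq g_j$. For each value of $I_j$, take the conditional laws of $P_j$ and of $g$ under $\pi_{j-1}$. Choose a coupling of these two laws with the largest conflict probability. Let $c_j$ be this probability averaged over $I_j$. Then define $\pi_j$ as follows.

- If $\xi_j=0$, use the law of $(I_j,P_j,g)$ under $\pi_{j-1}$.
- If $\xi_j=1$, draw $I_j$ from $\pi_{j-1}$ and then draw $(P_j,g)$ from the chosen coupling.

Break ties by a fixed rule, so that $c_j$ depends only on $\xi_1,\dots,\xi_{j-1}$.

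In either case, step $j$ preserves the law of $(I_j,P_j)$ and the law of $(I_j,g)$. Induction gives three facts.

1. Under $\pi_j$, the variables $(P_{\le j},O_{>j})$ have their original joint law.
2. Under $\pi_j$, the pair $(O_{>j},g)$ has the original law of $(O_{>j},h)$.
3. The pair $(P_j,g)$ has the same law under $\pi_j,\pi_{j+1},\dots,\pi_t$.

The third fact holds because $P_j$ is part of every later $I_k$.

**Prediction.** Apply Lemma 1 under $\pi_{j-1}$, conditionally on $I_j$. Let $R_j$ be the union of the sets in $\mathcal A$. For fixed $\xi$, this is a function of $I_j$, so it does not use $O_j$. Whenever $P_j\in\mathcal A$ and $g\in\mathcal B$, we have $P_j\subseteq R_j\subseteq g_j$. Hence

$$\pi_{j-1}(P_j\subseteq R_j\subseteq g_j)\ge1-c_j.$$

By fact 2, $g_j\cap T_j=P_j$ almost surely under $\pi_{j-1}$. Property (1) therefore gives

$$\mathbb E_{\pi_{j-1}}\ell_j(R_j)\le\mathbb E_{\pi_{j-1}}\ell_j(g_j)+c_j.$$

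The left side depends only on the law of $(P_{<j},O_{\ge j})$. The expectation on the right depends only on the law of $(O_j,g)$. Facts 1 and 2 let us evaluate both under the original law:

$$\mathbb E\,\ell_j(R_j)\le\mathbb E\,\ell_j(h_j)+c_j. \tag{9}$$

**Counting.** Now draw $\xi$ uniformly, and then draw $(P_1,\dots,P_t,g)$ from the corresponding $\pi_t$. Let

$$J=\{j:P_j\not\subseteq g_j\}.$$

Under $\pi_j$, the conflict probability at $j$ is zero if $\xi_j=0$ and $c_j$ if $\xi_j=1$. Fact 3 gives $\Pr(j\in J\mid\xi)=\xi_jc_j$. Since $c_j$ is independent of $\xi_j$,

$$J\subseteq\{j:\xi_j=1\}\ \text{almost surely},\qquad \mathbb E|J|=\tfrac12\sum_j\mathbb E\,c_j. \tag{10}$$

By fact 1, $\mathbf P=(P_1,\dots,P_t)$ has the same law for every $\xi$. It is therefore independent of $\xi$. Given $\mathbf P$, the set $J$ is determined by the trace of $g$ on $\bigcup_jP_j$. Thus $J$ lies in a family $\mathcal J(\mathbf P)$ with at most $2^{\Gamma(\sum_j|P_j|)}$ members. It follows that

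$$\mathbb E\big[2^{|J|}\mid\mathbf P\big]\le\sum_{J'\in\mathcal J(\mathbf P)}2^{|J'|}\Pr(\xi_j=1\text{ for all }j\in J')=|\mathcal J(\mathbf P)|.$$

Jensen's inequality gives $\mathbb E|J|\le\mathbb E\,\Gamma(\sum_j|P_j|)$. By (10), some fixed $\xi$ has $\sum_jc_j\le2\,\mathbb E\,\Gamma(\sum_j|P_j|)$. Sum (9) for that $\xi$. □

### A.2 The leave-one-out predictor

*Proof of Theorem 1.* Fix an ordered list of $t$ inputs. First restrict loss values to $\{0,1/t,\dots,1\}$, so that there are finitely many instances. Consider the game in which the predictor chooses maps $(O_i)_{i\ne j}\mapsto R_j$, the opponent chooses an instance, and the predictor pays

$$\sum_j\big[\ell_j(R_j)-\ell_j(h_j)\big]-2\,\Gamma\Big(\sum_j|P_j|\Big).$$

By Lemma 2, every mixed strategy of the opponent has a response with expected payment at most zero. The finite minimax theorem gives one mixed strategy of the predictor with expected payment at most zero on every instance. The game depends only on the traces of $\mathcal H$ on the candidate lists, so it can be solved without annotations. Fix one solution for each such finite set system.

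For general losses, round each value up to a multiple of $1/t$. Rounding preserves (1) and adds at most one to the comparison rule's total loss. This proves (3) for ordered inputs.

Finally, shuffle all $t$ inputs uniformly before applying the solution. The law of a prediction then ignores the order of the training images. Inequality (3) holds for each ordering and hence for their average. □

*Proof of Corollary 1.* For each trace $\tau$ on the correct candidates of the first $m$ images, train the predictor with records $(T_i,\tau\cap T_i,\ell(\cdot,Z_i))$. Fix $h$. Apply (3) to these images and a new one, with $P_i=h\cap T_i$. Exchangeability and concavity of $\Gamma$ show that the predictor for the trace of $h$ has expected loss at most $\ell(h)+(2\Gamma(2ms)+1)/m$.

Choose the predictor with the smallest average loss on the other $m$ images. Hoeffding's maximal inequality bounds the expected largest one-sided deviation of $N$ such averages by $\sqrt{\ln N/(2m)}$. Here $\mathbb E\ln N\le\Gamma(2ms)$, which gives the remaining term. □

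### A.3 Error control

*Proof of Proposition 1.* The claim is immediate if $\rho>1/2$. Otherwise put $L_0=L(\hat\mu,Z_0)\le1$. With $0/0=0$,

$$\mathbb E\,L(R_0,Z_0)=\mathbb E[\kappa L_0]\le\alpha(m+1)\,\mathbb E\frac{L_0}{\sum_{i=0}^mL_i}\le\alpha.$$

The last step uses exchangeability of $L_0,\dots,L_m$. □

### A.4 Recall

*Proof of Theorem 2.* Proposition 1 gives error control. We show that the recall shortfall is at most $9\rho$. This implies (8), since $n=4m$ and $9\sqrt{24}<45$. We may assume $\rho\le1/2$. Write $\Gamma=\Gamma(2ms)$. Definition (4) and $\Gamma\ge3/2$ give

$$\Gamma/m=\alpha\rho^2/6,\qquad 1/m\le\alpha\rho^2/9. \tag{11}$$

**A counterpart for each rule.** Fix $h\in\mathcal H$, and let $f_h\in\mathcal F$ correspond to its trace. It is the uniform mixture of rules $f_t$, $m<t\le2m$, where $f_t$ uses $Z_1,\dots,Z_{t-1}$ with $P_i=h\cap T_i$. Put $\delta(R,Z)=\mathbf 1\{R\cap T\ne h\cap T\}$. Applying Theorem 1 to the first $t$ images and the losses (5) yields

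$$\frac1t\sum_{j\le t}\Big(\rho\big[L(R_j,Z_j)-L(h,Z_j)\big]+\delta(R_j,Z_j)\Big)\le b_t:=\frac{4\,\Gamma(\sum_{j\le t}|T_j|)+2}{t}. \tag{12}$$

The losses here are averaged over the predictor's randomization. By concavity, $\mathbb E\,b_t\le6\Gamma/m=\alpha\rho^2$. Take expectations in (12) and use exchangeability. Since $L$ and $\delta$ are nonnegative,

$$\mathbb E\,L(f_t)\le L(h)+\alpha\rho,\qquad \mathbb E\,\delta(f_t)\le\alpha\rho^2+\rho L(h). \tag{13}$$

**Fluctuations in its error.** Let $D_t=L(f_t,Z_t)-L(h,Z_t)$. Since $|D_t|\le1$, (13) gives $\mathbb E D_t^2\le\mathbb E|D_t|\le2L(h)+\alpha\rho$.

Let $\mathcal G_t$ be generated by the unordered collection $\{Z_1,\dots,Z_t\}$ and by $Z_{t+1},\dots,Z_{2m}$. These sigma-fields decrease with $t$. Symmetry of the predictor makes $D_t$ measurable with respect to $\mathcal G_{t-1}$. Given $\mathcal G_t$, image $Z_t$ is uniform among the first $t$ images, so (12) gives

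$$\mathbb E[D_t\mid\mathcal G_t]\le b_t/\rho.$$

Independence also gives

$$\mathbb E[D_t\mid Z_1,\dots,Z_{t-1}]=L(f_t)-L(h).$$

Centering $D_t$ by the first conditional expectation produces reverse martingale differences. Centering by the second produces forward martingale differences. Each sequence is orthogonal, so its average over $t$ has $L^2$ norm at most $\sqrt{(2L(h)+\alpha\rho)/m}$. Subtracting the two averages gives

$$\mathbb E\big(L(f_h)-L(h)\big)_+\le\alpha\rho+2\sqrt{\frac{2L(h)+\alpha\rho}{m}}. \tag{14}$$

Fix a mixture $\nu$ feasible in (2). Replace each $h$ by $f_h$, leaving the empty rule unchanged, to obtain a mixture $\mu$ on $\mathcal F$. Note that $U(f_h)\ge U(h)-\delta(f_h)$. Average (13) and (14) over $\nu$. Using $L(\nu)\le\alpha$, concavity of the square root, and (11), we obtain

$$\mathbb E\,U(\mu)\ge U(\nu)-2\rho,\qquad \mathbb E\,L(\mu)\le\tfrac32\alpha,\qquad \mathbb E\big(L(\mu)-\alpha\big)_+\le3\alpha\rho. \tag{15}$$

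**Selection.** The selection images are independent of $\mu$. A variable in $[0,1]$ has variance at most its mean, so

$$\mathbb E|\hat L(\mu)-L(\mu)|\le\sqrt{3\alpha/(2m)}\le\alpha\rho/2.$$

Moreover,

$$\big((1+\rho)\hat L(\mu)-\alpha\big)_+\le\rho\hat L(\mu)+|\hat L(\mu)-L(\mu)|+\big(L(\mu)-\alpha\big)_+.$$

The right side has mean at most $5\alpha\rho$. Hence

$$\mathbb E\,\hat V(\hat\mu)\ge\mathbb E\,\hat V(\mu)\ge U(\nu)-7\rho. \tag{16}$$

Define

$$\Delta_U=\max_{f\in\mathcal F}\big[\hat U(f)-U(f)\big],\qquad \Delta_L=\max_{f\in\mathcal F}\big[L(f)-(1+\rho)\hat L(f)\big].$$

The empty rule ensures $\Delta_L\ge0$. Sauer's lemma and concavity give $\mathbb E\ln|\mathcal F|\le2\Gamma$. Hoeffding's maximal inequality then gives $\mathbb E\Delta_U\le\sqrt{\Gamma/m}\le\rho/2$.

For $x\in[0,1]$ and $\rho\le1/2$, we have $e^{-\rho(1+\rho)x}\le1-\rho x$. Conditionally on the fitting images, each $f\in\mathcal F$ therefore satisfies

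$$\mathbb E\exp\Big(\rho m\big[L(f)-(1+\rho)\hat L(f)\big]\Big)\le1.$$

Summing over $f$ and applying Jensen's inequality gives $\mathbb E\Delta_L\le2\Gamma/(\rho m)=\alpha\rho/3$.

Put $V(\mu')=U(\mu')-\alpha^{-1}(L(\mu')-\alpha)_+$. Every mixture on $\mathcal F$ satisfies $V\ge\hat V-\Delta_U-\Delta_L/\alpha$. With (16), this yields

$$\mathbb E\,V(\hat\mu)\ge U(\nu)-8\rho. \tag{17}$$

**Calibration.** Condition on the fitting and selection images. Write $p=L(\hat\mu)$ and $A=(1+\sum_iL_i)/(m+1)$. Then

$$1-\kappa\le\min\{1,(A-\alpha)_+/\alpha\},\qquad A\le\frac1m\sum_iL_i+\frac1m.$$

If $p\le2\alpha$, the variance bound above and (11) give

$$\mathbb E(1-\kappa)\le\frac{(p-\alpha)_+}{\alpha}+\sqrt{\frac2{\alpha m}}+\frac1{\alpha m}\le\frac{(p-\alpha)_+}{\alpha}+\rho.$$

If $p>2\alpha$, the final bound exceeds one and holds trivially. The test image is independent of $\kappa$. Its conditional expected recall is thus at least $U(\hat\mu)-\mathbb E(1-\kappa)\ge V(\hat\mu)-\rho$. Combine this with (17) and take the supremum over $\nu$. □

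### A.5 Lower bounds

*Proof of Theorem 3.* **The class.** The candidate space contains a common box $a$ and boxes $(c,k,b)$, indexed by category $c\in\{1,\dots,d\}$, template $k\in\mathbb N$, and $b\in\{1,2\}$. For $\theta\in\mathbb N^d$, let

$$h_\theta=\{a\}\cup\{(c,\theta_c,b):c\le d,\ b\in\{1,2\}\}.$$

One box from each category can be shattered. The box $a$ cannot be shattered, nor can two boxes from the same category. The VC dimension is therefore $d$.

**The laws.** Draw $\theta$ uniformly from $\{1,\dots,M\}^d$. Each image has an observed, uniformly random category $c$. Its templates $k\le M$ *err* independently with probabilities $2p_k$, where $p_k=\alpha$ for $k=\theta_c$ and $p_k=\alpha(1+\gamma)$ otherwise. These probabilities are at most $1/2$.

For (a), the candidates are the $2M$ boxes $(c,k,b)$. An erring template has one false box, chosen uniformly from its pair. All other boxes are correct. Thus a box from template $k$ is false with probability $p_k$, and the input reveals only $c$.

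For (b), the candidates are the correct box $a$ and a false box $(c,k,1)$ for each erring template.

In both cases, $h_\theta$ has recall one and FDR $\alpha$, so $\mathrm{OPT}_\alpha=1$.

**The error constraint.** Given the labeled data and test category $c$, define weights $w_{c,k}$. In (a), use the expected fraction of the release that comes from template $k$, counting an empty release as zero. In (b), use the probability that the selected rule uses template $k$ on category $c$.

For (b), a template $k>M$ would propose no false box, so for that part we use the subclass with $\theta\in\{1,\dots,M\}^d$. One class can serve for all $M$, as follows. Take a disjoint copy of the candidate space for each $M$, including its own common box. Let $\mathcal H$ be the union of the corresponding finite classes, each releasing nothing outside its copy. No rule contains points from two copies, so the VC dimension remains $d$. On the laws for a given $M$, rules from other copies act as the empty rule. We take this as the class in the theorem for both parts.

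Now $\sum_{k\le M}w_{c,k}$ is the probability of a nonempty release. Averaging over $\theta$, the data, and $c$, set

$$r=\mathbb E\sum_{k\le M}w_{c,k},\qquad w=\mathbb E\,w_{c,\theta_c}.$$

Average recall is at most $r$. Average FDR is $\alpha[(1+\gamma)r-\gamma w]$. Validity therefore implies

$$r\le\frac{1+\gamma w}{1+\gamma}. \tag{18}$$

**Information about the best template.** Fix $c$. Define a reference law for $\theta$ and the labeled data by setting $p_k=\alpha(1+\gamma)$ for all templates in category $c$. Under this law, $\theta_c$ is independent of the data, so $\mathbb E_{\rm ref}\,w_{c,\theta_c}\le1/M$.

The Bernoulli divergence satisfies $\mathrm{kl}(x,y)\le(x-y)^2/(y(1-y))$. The divergence of the actual law from the reference law is therefore at most

$$\frac nd\,\mathrm{kl}\big(2\alpha,2\alpha(1+\gamma)\big)\le\frac{4n\alpha\gamma^2}{d}\le\frac{\ln M}{10}.$$

Use the variational inequality $\mathbb E\,G\le\mathrm{KL}+\ln\mathbb E_{\rm ref}\,e^G$ with $G=w_{c,\theta_c}\ln M$. Since $M^x\le1+(M-1)x$ on $[0,1]$,

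$$\mathbb E\,w_{c,\theta_c}\le\frac1{10}+\frac{\ln(2-1/M)}{\ln M}\le\frac34.$$

Averaging over $c$ and substituting in (18) gives $r\le1-\gamma/8$. Some $\theta$ has expected recall no larger than this average. □

*Proof of Corollary 2.* Theorem 2 gives sufficiency. If the VC dimension is infinite, take $4d$ shattered points as the boxes in construction (a) with $M=2$. The class realizes every $h_\theta$ on these points, so the argument applies with at most four correct candidates. For any $n$, sufficiently large $d$ gives $\gamma=1$ and shortfall at least $1/8$. □

## B Additional related work

**Calibration and multiple testing.** Block calibration supplies the setting and the observation that candidate generation limits useful release (Anonymous, 2027). It controls query-average and worst-query error, but gives no recall comparison with a class of rules. Conformal risk control treats losses that are monotone in a tuning parameter (Angelopoulos et al., 2024). For non-monotone losses on $N$ rules, Aldirawi et al. (2026) obtain a correction of order $\sqrt{\log N/n}$ and show that it is sharp for their selector. Lee & Ren (2025) treat grouped data with exchangeability inside groups. Our calibration step uses the normalized-share argument of block calibration and the stochastic rounding of Xu & Ramdas (2023). The new guarantee is the recall bound that accompanies it.

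**Learning with many candidates.** Sabato & Tishby (2012) establish logarithmic dependence on bag size in multiple-instance learning. Reeve & Kabán (2020) exploit label sparsity for Lipschitz-type multi-label losses. Cohen et al. (2024) study precision and recall for finite classes with one observed positive label per input. Hanneke et al. (2026) study prediction with several acceptable answers, mainly under a bound on their number.

The closest conceptual precedent is Montasser et al. (2019), who show that VC classes can be learned against unbounded perturbation sets by leaving the class. Their loss requires specified labels on a specified set of points. A false-monotone loss can accept exponentially many incomparable sets of false releases, and the annotation does not reveal which one the comparison rule uses. Daniely & Shalev-Shwartz (2014) prove an earlier separation between selection and general learning for multiclass prediction.

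**Origins of the tools.** The leave-one-out formulation follows Haussler et al. (1994). Enumerating traces and selecting on fresh data follows Hopkins et al. (2022). The forward and reverse martingales in Appendix A.4 follow Aden-Ali et al. (2023). The last step of Lemma 2 adapts the symmetrization argument of Vapnik & Chervonenkis (1971). A direct approach would approximate each rule from inside by a short list of sets. Uniformly short lists of this kind exist for halfspaces but not for all VC classes (Braverman et al., 2021). Sequential recoupling avoids that requirement, and we know of no earlier use of it for this purpose.
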